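# Local Splitting and Removal Find Nearly Optimal Prototypes for High-Dimensional Data with Independent Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract:** A global guarantee is proved for clustering by local splitting and removal of prototypes. The data lie in $[0,1]^d$ and have independent coordinates with *regular* densities, a class that contains all log-concave and all positive $C^2$ densities. Suppose that $d$ is large, and that the mean squared error of $N$ prototypes exceeds the optimum by more than $\varepsilon d$. Then the error can be lowered by $c/N$ by copying one prototype, changing *one coordinate* of the copy, and removing one prototype. Both $c$ and the required dimension depend only on $\varepsilon$ and a regularity constant. For identically distributed coordinates, such steps therefore approach Shannon's distortion-rate function from every initial state. With exponentially many prototypes, changing a bounded number of coordinates suffices for mixtures of arbitrary product distributions whose weights are bounded below.

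## 1 Introduction

This paper examines how much is lost when prototypes are placed by local decisions alone. The question comes from the *Distributed Clustering Algorithm* (DCA) of Hulth and Grenholm, 1998. In the DCA a prototype can move, it can split into two siblings that start at the same place, and it is removed if it is selected too seldom. The authors name two drawbacks of this design: the result may be only a local optimum, and it depends on the history of the process.

Consider a device with $d$ sensors, each scaled to lie between 0 and 1, which has room for $N$ prototypes. Finding the positions with the least mean squared error is the $k$-means problem, also known as vector quantizer design. It is not convex, and it has multiple local optima (Gray and Karnin, 1982).

How far must a sibling be placed from its parent if the algorithm is to escape every bad state? A typical example lies at a distance of order $\sqrt d$ from its prototype, so one might expect that jumps of this length are needed.

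The main result is that changing a single coordinate is enough, when the dimension is high and the sensors are independent with regular densities. The densities may differ from sensor to sensor, may have many modes, and need not be known. Two consequences follow in this setting, both up to an error $\varepsilon$ per coordinate. Local search reaches the optimal error in $O(Nd)$ steps, whatever its history. Also, a state of distinct prototypes is already optimal if no coordinate of any prototype can be improved and the DCA's removal rule removes nothing.

These are results about the steps available to an algorithm of this type. The roundness test, which the DCA uses to predict whether a split is worthwhile, is not analysed here.

## 2 The Steps

A *state* is a list of prototypes $p_1,\dots,p_N\in[0,1]^d$. Examples $X$ are drawn from a distribution $\mu$ on $[0,1]^d$. Put

$$\rho_i(x)=|x-p_i|^2,\qquad \rho(x)=\min_i\rho_i(x),\qquad D=E\rho(X).$$

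The least possible error $D$ with $N$ prototypes is $D^*(N)$. The *cell* $A_i$ consists of the points whose nearest prototype is $p_i$, with ties going to the lowest index. The *selection rate* of $p_i$ is $s_i=\mu(A_i)$.

### 2.1 Defining *split* and *remove*

A *step of width $L$* has two parts.

1. Insert a copy $p'$ of one prototype, with at most $L$ coordinates changed. The resulting decrease of $D$, which is $E(\rho(X)-|X-p'|^2)_+$, will be called the *gain* of $p'$.
2. Remove either the parent, or a prototype whose selection rate was lowest before the insertion.

A step of width one in which the parent is removed is called a *move*. It simply changes one coordinate of one prototype.

### 2.2 Defining *regular*

The distribution $\mu$ is *$\kappa$-regular* if the coordinates of $X$ are independent and have densities $f_j$ for which

$$\log f_j(x)-\kappa x^2/2\quad\text{is concave.}$$

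The value $-\infty$ is allowed. Log-concave densities qualify with $\kappa=0$, and every positive $C^2$ density on $[0,1]$ qualifies with some $\kappa$.

### 2.3 The Guarantees

Let $\mu$ be $\kappa$-regular and $d\ge d_0(\varepsilon,\kappa)$. Theorem 1 (appendix C) says that every state with

$$D>D^*(N)+\varepsilon d \tag{1}$$

admits a step of width one that lowers $D$ by at least $c/N$, where $c=c(\varepsilon,\kappa)>0$. Since $0\le D\le d$, a search that keeps taking such steps stops after at most $Nd/c$ of them, and then (1) is false.

Theorem 2 concerns states of distinct prototypes that no move can improve. The DCA removes a prototype when $s_i<1/(\gamma N)$, for a constant $\gamma$. If no prototype meets this condition, and $d$ is also large in terms of $\gamma$, then (1) is false.

Theorem 3 drops regularity and allows several clusters. It treats mixtures of arbitrary product distributions with weights at least $\omega$, when $N\ge e^{\varepsilon d}$ and $d$ is large. The steps then have a width that depends only on $\varepsilon$ and $\omega$.

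For identically distributed coordinates and $d^{-1}\log N\to r>0$, the ratio $D^*(N)/d$ tends to Shannon's distortion-rate function at $r$ (Cover and Thomas, 2006). This is therefore the value that local search approaches.

## 3 Examples

### 3.1 Centred Prototypes Are Not Enough

Let $\mu$ be uniform, and put a prototype at the centre of each of $k^d$ equal subcubes. Every prototype is the mean of its cell, so the expected update of competitive learning is zero. All selection rates are equal, so nothing is removed.

Nevertheless $D/D^*(N)$ approaches $\pi e/6\approx1.42$ when first $d$ and then $k$ tends to infinity (Gish and Pierce, 1968). By Theorem 2, such a state can be improved by changing a single number.

### 3.2 A Distribution with a Gap

No fixed width works for all product distributions. Given $L$, let $w=1/(10L)$ and let each coordinate be uniform on $\{0,w,1-w,1\}$. Use the $N=2^d$ prototypes $\{w/2,1-w/2\}^d$. Then $\rho=dw^2/4$ at every example.

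This state is bad in high dimension. Let $h$ be the binary entropy and let $\tau$ be small. Reproduce a fraction $h(\tau)/2$ of the coordinates exactly. For the others, output $w/2$ or $1-w/2$, on the wrong side with probability $\tau$. The mutual information per coordinate is below $\log2$, and the error per coordinate is at most

$$w^2/4-h(\tau)w^2/8+\tau<w^2/4 .$$

By Shannon's theorem, (1) holds for some fixed $\varepsilon>0$ and all large $d$.

Yet no step of width $L$ improves the state. Let $p_l$ be a prototype nearest to the inserted point $p'$. Then $v=p'-p_l$ has at most $L$ nonzero coordinates. An example in $A_l$ gains at most $Lw^2/4$. For every other example,

$$|x-p'|^2-\rho(x)\ge(1/2-w)^2-(L+1)w^2/4>0.15 .$$

Moreover, the second nearest old prototype is always worse than the nearest by more than $0.7$. So $D$ increases if a prototype other than $p_l$ is removed.

Suppose that $p_l$ is removed. If $|v|\ge\sqrt L\,w$, no example gains anything. Otherwise $p'$ takes over all of $A_l$, and $D$ increases by $|v|^2/N$.

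## 4 Comparison with Other Results

**One dimension.** For a log-concave density on the line, the locally optimal quantizer is unique (Kieffer, 1983). The present results concern the value of $D$ in high dimension, and allow densities with many modes.

**Swap-based local search.** Exchanging centres for arbitrary new ones gives a constant-factor approximation for all data (Kanungo et al., 2004). Exchanging many at once gives a factor $1+\varepsilon$ in fixed dimension (Cohen-Addad et al., 2019; Friggstad et al., 2019). Better factors in arbitrary dimension are available if extra centres are allowed (Makarychev et al., 2016). These results need no independence, but a new centre may be placed anywhere. Here it differs from an existing prototype in one coordinate, and in Theorem 2 there is no exchange at all.

**Adaptive lossy coding.** The codebook refinement of Zhang and Wei, 1996 and the natural type selection of Zamir and Rose, 2001 reach Shannon's bound by favouring codewords that are selected. They are the closest results in spirit. Both draw entire new codewords at random, and their analyses use that randomness. The state considered here is arbitrary.

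**Splitting and removal heuristics.** Splitting goes back at least to Linde et al., 1980. Fritzke, 1997 and Weiss, 2026 combine it with the removal of prototypes of low utility. Theorems 1 and 3 give conditions under which a profitable step of this general kind must exist.

**Finite samples.** Lederman et al., 2026 study the failure of Lloyd's algorithm on high-dimensional samples, and how Hartigan's algorithm avoids it. The error considered here is the expectation over $\mu$.

## 5 Discussion

The proof has two parts. The first shows that, in a bad state, rewriting $L$ random coordinates of a prototype is exponentially profitable in $L$. This rests on the fact that a small set in a product space has much larger projections. The second part shows that, for regular distributions, such growth is possible only if rewriting one coordinate is already profitable. This rests on the convexity of the cells.

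The new coordinate can always be taken from a fixed grid of $\lceil4/\varepsilon\rceil$ values. There are thus $O(N^2d)$ steps of width one to consider, even if any prototype may be removed. The effect of each is the mean of a quantity in $[-d,d]$ that can be computed from one example. By Hoeffding's inequality, $O(N^2d^2\log(Nd))$ fresh examples estimate all these effects to within $c/(4N)$ with high probability. The search therefore needs only running averages.

The results have several limitations. The dimension $d_0$ given by the proof is very large. The substantial case is that of exponentially many prototypes, since with fewer it is enough to centre them (Lemma 1). A move may change its coordinate by a fixed amount, and it is not shown that infinitesimal moves suffice. Finally, dependence between sensors is covered only in the form of mixtures.

## 6 Acknowledgements

The change of measure in Lemma 3 adapts Shannon's random coding argument. The exponential average in appendix B is modelled on the optimality condition for the rate-distortion function (Blahut, 1972). Conditioning on a noisy observation to obtain strong log-concavity is an idea from stochastic localization (Eldan, 2013). Novaga and Song, 2026 use Gaussian smoothing in a related way to study high-dimensional lattice tiles.

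## A The Gain of a Step

In this appendix $\mu$ is any product distribution on $[0,1]^d$. Fix $0<\varepsilon<1$, and put

$$G=\lceil4/\varepsilon\rceil,\qquad \theta=\varepsilon/4,\qquad \eta=\varepsilon^2/8,\qquad c_0=\theta\varepsilon/(4G).$$

The *grid* consists of the $G$ points $(2l-1)/(2G)$, $1\le l\le G$. Every point of $[0,1]$ has squared distance at most $\varepsilon/64$ from the grid.

Two standard facts will be used (Boucheron et al., 2013).

- The Efron–Stein inequality: a function of $L$ independent variables, which changes by at most 1 when one of them changes, has variance at most $L$. In particular $\operatorname{Var}\rho(X)\le d$.
- Han's inequality: for a product measure $P$, deleting a uniformly chosen one of $d$ coordinates multiplies the relative entropy $\mathrm{KL}(\nu\|P)$ by at most $1-1/d$ on average.

Iterating the second gives, for a uniformly random set $S$ of $L$ coordinates,

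$$E_S\,\mathrm{KL}(\nu_{-S}\|P_{-S})\le(1-L/d)\,\mathrm{KL}(\nu\|P). \tag{2}$$

The subscript $-S$ denotes restriction to the coordinates outside $S$.

The state will be compared with the best one of size $M$, where $M$ need not equal $N$.

**Lemma 1** *If $M<e^{\varepsilon d}$ and $D>D^*(M)+\varepsilon d$, then some move lowers $D$ by at least $\varepsilon/(4N)$.*

**Proof** Let $V=\sum_j\operatorname{Var}X_j$. Hoeffding's lemma gives $Ee^{v\cdot(X-EX)}\le e^{|v|^2/8}$. By Jensen's inequality, every set $A$ of positive measure then satisfies

$$|E[X|A]-EX|^2\le\tfrac12\log(1/\mu(A)).$$

Averaging over the cells of an optimal state gives $D^*(M)\ge V-\frac12\log M$. Hence $D>V+\varepsilon d/2$.

Let $\bar x_i$ be the mean of $A_i$. Since $D\le V+\sum_is_i|\bar x_i-p_i|^2$, the last sum exceeds $\varepsilon d/2$. Replacing $p_{ij}$ by the grid point nearest to $\bar x_{ij}$ lowers $D$ by at least $s_i((\bar x_{ij}-p_{ij})^2-\varepsilon/64)$. The average of this over $i$ and $j$ is at least $\varepsilon/(4N)$. □

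Until Lemma 4, and throughout appendix B, it is assumed that

$$M\ge e^{\varepsilon d},\qquad D>D^*(M)+\varepsilon d. \tag{3}$$

By Chebyshev's inequality, the set $T=\{\rho\ge\varepsilon d/2\}$ then has measure at least $1-4/(\varepsilon^2d)$.

**Lemma 2** *There are transition probabilities $Q_j(y|x)\ge\theta/G$ from $[0,1]$ to the grid such that, if $Y_j\sim Q_j(\cdot|X_j)$,*

$$\frac1d\sum_jE(X_j-Y_j)^2\le\frac Dd-\frac\varepsilon2,\qquad R:=\frac1d\sum_j\mathrm{MI}(X_j;Y_j)\le\frac{\log M}d-2\eta .$$

*Here $\mathrm{MI}$ denotes mutual information.*

**Proof** Let $Y^0$ be the prototype nearest to $X$ in an optimal state of size $M$, rounded to the grid. Rounding costs at most $\varepsilon/4$ per coordinate. Since the $X_j$ are independent,

$$\sum_j\mathrm{MI}(X_j;Y^0_j)\le\mathrm{MI}(X;Y^0)\le\log M .$$

Let $Q_j$ be the conditional law of $Y_j^0$ given $X_j$, mixed with weight $\theta$ with the uniform law on the grid. This costs at most another $\varepsilon/4$. By convexity it multiplies the mutual information by at most $1-\theta$, and $\theta\log M\ge2\eta d$. □

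Let $q_j$ be the law of $Y_j$. The symbol $E_{j,y}$ denotes the average over a uniform coordinate $j$ and $y\sim q_j$. Replacing $p_{ij}$ by $y$ decreases $\rho_i(x)$ by

$$\Delta_i(x)=\Delta_i(x;j,y)=(x_j-p_{ij})^2-(x_j-y)^2\in[-1,1].$$

Keeping only the grid point nearest to $x_j$ gives, for $t\ge0$,

$$E_{j,y}(\Delta_i(x)-t)_+\ge\frac\theta G\Big(\frac{\rho_i(x)}d-\frac\varepsilon{64}-t\Big). \tag{4}$$

Integrating the case $t=0$ over $A_i\cap T$ shows that

$$\text{some copy of $p_i$ with one coordinate changed has gain at least } c_0\,\mu(A_i\cap T). \tag{5}$$

Call an event *small* if its probability is at most $e^{\eta d}/M$. By Lemma 2, this number is at most $e^{-d(R+\eta)}$.

The next lemma allows each coordinate to carry a label. Let $W_j=(X_j,U_j)$, $1\le j\le d$, be independent pairs with $X\sim\mu$, where the labels $U_j$ take finitely many values. Consider the following experiment.

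1. Draw $W'=(X',U')$, and let $I$ be the index of the cell containing $X'$.
2. Independently draw a uniform set $S$ of $L$ coordinates. Obtain $W=(X,U)$ from $W'$ by drawing the pairs in $S$ afresh.
3. Draw $Y_j\sim Q_j(\cdot|X_j)$ for $j\in S$.

Write $p_i^{S,Y}$ for $p_i$ with the coordinates in $S$ replaced by $Y$. Let $\tilde E$ denote the expectation under which $W$ and $S$ have the same laws as above, but the $Y_j\sim q_j$ are drawn independently of $W$.

**Lemma 3** *For all $\alpha,\Lambda>0$ there are $c_1>0$ and $L_0$, depending only on $\varepsilon,\alpha,\Lambda$, with the following property. Let $L_0\le L\le d$. Let $B_i\subset\{(x,u):x\in A_i\}$ be small events whose union $B$ has probability at least $\alpha$. Put $\pi_i=P(W\in B_i\,|\,S,W_{-S})$, and suppose that for every $S$*

$$\sum_iP(\pi_i>0\,|\,S)\le e^{\Lambda L}. \tag{6}$$

*Then there is an event $\Omega\subset\{W'\in B\}$ of probability at least $c_1$, on which*

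$$|X-p_I^{S,Y}|^2\le\rho(X)-1, \tag{7}$$

*and such that every function $F\ge0$ satisfies*

$$\sum_i\tilde E\,F(i,W,S,Y)\ge e^{\eta L/2}\,E[F(I,W,S,Y);\Omega]. \tag{8}$$

**Proof** On $\{W'\in B\}$ put $Z=\log(1/\pi_I)\ge0$. Let $\nu$ be the law of $W'$ given $B_i$. It has relative entropy $\log(1/P(B_i))$, and $\nu_{-S}$ has density $\pi_i/P(B_i)$. Hence (2) gives

$$E[Z\,|\,W'\in B_i]\ge\frac Ld\log\frac1{P(B_i)}\ge L(R+\eta).$$

By (6), $E[e^Z|W'\in B]\le e^{\Lambda L}/\alpha$. Since $z_+^2\le2e^z$, it follows that

$$E[Z^2|W'\in B]\le2\Lambda^2L^2+4/\alpha\le CL^2,\qquad C=2\Lambda^2+4/\alpha .$$

Let $\Omega_1$ be the event that $W'\in B$ and $Z>L(R+3\eta/4)$. The lower bound on the mean gives $E[Z1_{\Omega_1}|W'\in B]\ge L\eta/4$. By the Cauchy–Schwarz inequality,

$$P(\Omega_1)\ge\alpha\eta^2/(16C)=:2c_1 .$$

Next,

$$\rho(X)-|X-p_I^{S,Y}|^2=\sum_{j\in S}(X'_j-p_{Ij})^2-\sum_{j\in S}(X_j-Y_j)^2+\big(\rho(X)-\rho(X')\big).$$

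The first sum has mean $LD/d$ and the last term has mean zero, so by Lemma 2 the total has mean at least $\varepsilon L/2$. Each of the three terms has variance at most $2L$. For the first, condition on $X'$, and use the variance bound for sampling without replacement together with $\operatorname{Var}\rho\le d$. For the second, condition on $S$. For the third, use the Efron–Stein inequality given $S$ and $X_{-S}$. So (7) fails with probability $O(1/L)$.

Likewise put

$$\ell=\sum_{j\in S}\log\frac{Q_j(Y_j|X_j)}{q_j(Y_j)}.$$

Its terms are bounded in absolute value by $\log(G/\theta)$. It has mean $LR$ and variance $O(L)$. So $\ell\le L(R+\eta/4)$, except with probability $O(1/L)$.

Let $\Omega$ be the part of $\Omega_1$ on which this bound and (7) both hold. For large $L$ we have $P(\Omega)\ge c_1$. On $\Omega$ we have $\pi_Ie^\ell\le e^{-\eta L/2}$.

Given $(W,S,Y)$, the probability that $W'\in B_i$ is $\pi_i$. The law of $(W,S,Y)$ has density $e^\ell$ with respect to its law under $\tilde E$. Therefore

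$$E[F;\Omega]\le\sum_i\tilde E\big[F(i,W,S,Y)\,\pi_ie^\ell\,1\{\pi_ie^\ell\le e^{-\eta L/2}\}\big],$$

which gives (8). □

For $N\ge2$, define the *margin* of $p_i$ by

$$a_i(x)=\min_{l\ne i}\rho_l(x)-\rho_i(x).$$

It is a minimum of affine functions, hence concave. It changes by at most 2 when one coordinate of $x$ changes. Also $\mu(a_i>0)\le s_i$. Removing $p_i$ increases $D$ by $E(a_i)_+$, and by no more than this if a new prototype has been inserted first.

**Lemma 4** *If $d\ge2$, $\lambda>0$ and $\mu(a_i>0)\le e^{-\lambda d}$, then $E(a_i)_+\le2\mu(a_i>0)/(1-e^{-\lambda})$.*

**Proof** Let $H_k=\{a_i>2k\}$. Each of the $d$ coordinate cylinders over $H_{k+1}$ lies in $H_k$. The Loomis–Whitney inequality for product measures (Finner, 1992) says that the product of the measures of these cylinders is at least $\mu(H_{k+1})^{d-1}$. Hence

$$\mu(H_{k+1})\le\mu(H_k)^{d/(d-1)}\le e^{-\lambda}\mu(H_k).$$

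Now sum, using $E(a_i)_+\le2\sum_{k\ge0}\mu(H_k)$. □

## B Changing One Coordinate

In this appendix $\mu$ is $\kappa$-regular, (3) holds, and there are $N\ge2$ distinct prototypes. Thus $A_i=\{a_i>0\}$ up to a null set. Only indices with $s_i>0$ are considered. All $O$ and $o$ terms refer to $d\to\infty$, and are uniform in $\mu$, $M$ and the state.

Let $n=\lceil6(\kappa+1)\rceil$. Given $X_j=x$, let the label $U_j$ be binomial, with $n$ trials and success probability $e^x/(1+e^x)$. Given $U=u$, the example has a law $\mu_u$ with density proportional to

$$\prod_jf_j(x_j)\,e^{u_jx_j}(1+e^{x_j})^{-n}. \tag{9}$$

On $[0,1]$ the second derivative of $\log(1+e^x)$ exceeds $1/6$. So (9) is a log-concave function times $e^{-|x|^2/2}$, and the same holds after restriction to a convex set. By the inequality of Brascamp and Lieb, 1976, each normalized restriction $\nu$ of $\mu_u$ to a convex set satisfies

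$$\operatorname{Var}_\nu\varphi\le\operatorname{Lip}(\varphi)^2 \tag{10}$$

for every Lipschitz function $\varphi$.

Define

$$m(t)=m_{i,u}(t)=\mu_u(a_i>-t),\qquad \beta=\beta_{i,u}=\log\frac{m(2)}{m(1)}\ge0 .$$

The set $\{(x,t):a_i(x)+t>0\}$ is convex. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $m$ is log-concave. It is positive near $0$, and hence continuous on $[0,\infty)$. Comparing slopes of $\log m$ gives

$$\begin{aligned}m(t)&\le m(0)e^{\beta t}&&(t\le0),\\ m(t)&\ge m(0)e^{\beta t}&&(0\le t\le1),\\ m(t)&\le m(1)e^{\beta(t-1)}&&(t=1,2,3,\dots).\end{aligned} \tag{11}$$

Put

$$t_0=\varepsilon/8,\qquad K=3/c_0,\qquad b=(\log K)/t_0,\qquad \zeta=\min\{1,\eta/(8b)\}.$$

Call the pair $(i,u)$ *slow* if $m(t_0)<Km(0)$, and *fast* otherwise. For a slow pair, log-concavity gives

$$\beta\le b,\qquad m(t)\le m(0)e^{bt}\quad(t\ge t_0). \tag{12}$$

Finally, put

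$$\Phi_i(x,\beta)=E_{j,y}\int_0^{\Delta_i(x)}e^{\beta t}\,dt .$$

Then $\Phi_i\ge-1$ and $E_{j,y}e^{\beta\Delta_i(x)}=1+\beta\Phi_i(x,\beta)$. Lemma 6 will show that, for slow pairs, $\Phi_i$ bounds the benefit of a random move from below. The next lemma shows that it is almost always positive.

**Lemma 5** *For each small cell $A_i$, let $B_i$ be the event that $X\in A_i$, that $(i,U)$ is slow, and that $\Phi_i(X,\beta_{i,U})\le\zeta$. For other cells let $B_i$ be empty. Then $B=\bigcup_iB_i$ has probability $o(1)$.*

**Proof** Fix $\alpha>0$ and suppose that $P(B)\ge\alpha$. A contradiction will be derived for large $d$, using Lemma 3 with $\Lambda=n+2b$. Fix $L\ge L_0$ so large that

$$\tfrac12c_1e^{\eta L/2}>2Le^be^{\eta L/4}. \tag{13}$$

*Condition (6) holds.* If $\pi_i>0$ at $(x,u)$, then some $(x',u')\in B_i$ with $a_i(x')>0$ agrees with $(x,u)$ outside $S$. Thus $a_i(x)>-2L$. By (9), the density $d\mu_u/d\mu_{u'}$ is proportional to

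$$\phi(x)=\exp\sum_{j\in S}(u_j-u'_j)x_j . \tag{14}$$

On the cube, the maximum of $\phi$ is at most $e^{nL}$ times its minimum. Since $(i,u')$ is slow, (12) gives $m_{i,u}(2L)\le e^{\Lambda L}m_{i,u}(0)$. Averaging over $u$ shows that $P(\pi_i>0|S)\le e^{\Lambda L}s_i$. Summing over $i$ gives (6).

*Resampling hardly changes $\beta$.* Fix a slow pair $(i,u')$, and let $\nu=\mu_{u'}(\cdot\,|\,a_i>-2)$. Let $H$ be either $\{a_i>0\}$ or $\{a_i>-1\}$. By (12), $\nu(H)\ge e^{-2b}$. If $u$ agrees with $u'$ outside $S$, then

$$\mu_u(H\,|\,a_i>-2)-\nu(H)=\frac{\operatorname{Cov}_\nu(1_H,\phi)}{E_\nu\phi},$$

with $\phi$ as in (14). Here $E_\nu\phi\ge e^{-nL}$ and $\operatorname{Lip}(\phi)\le n\sqrt Le^{nL}$.

Let $\chi(S)$ be the largest value of $|\operatorname{Cov}_\nu(1_H,\phi)|$ over all such $u$. Take $k=\lfloor d/L\rfloor$ disjoint sets $S_1,\dots,S_k$ of size $L$, with maximizing functions $\phi_1,\dots,\phi_k$. These functions depend on disjoint sets of coordinates. With suitable signs, (10) therefore gives

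$$\sum_{l=1}^k\chi(S_l)=\operatorname{Cov}_\nu\Big(1_H,\sum_l\pm\phi_l\Big)\le\sqrt k\;n\sqrt Le^{nL}.$$

Averaging over permutations of the coordinates gives $E_S\chi(S)=O(k^{-1/2})=o(1)$.

So, in the experiment of Lemma 3 and on $\{W'\in B\}$, the ratios $m(0)/m(2)$ and $m(1)/m(2)$ change by $o(1)$ in probability when $U'$ is replaced by $U$. Both ratios are at least $e^{-2b}$ at $U'$. Hence $\beta$ and $m(1)/m(0)$ also change by $o(1)$ in probability.

On $\{W'\in B\}$ we have

$$E_{j,y}\,e^{\beta_{I,U'}\Delta_I(X')}\le1+b\zeta\le e^{\eta/8}.$$

Replacing $X'$ by $X$ changes this average by $O(L/d)$. It follows that, on $\{W'\in B\}$ and outside an event of probability $o(1)$, the triple $(i,x,u)=(I,X,U)$ satisfies

$$m_{i,u}(1)\le2e^bm_{i,u}(0),\qquad E_{j,y}\,e^{\beta_{i,u}\Delta_i(x)}\le e^{\eta/4}. \tag{15}$$

*The contradiction.* Let $F(i,W,S,Y)$ be the indicator that $(i,X,U)$ satisfies (15) and that $|X-p_i^{S,Y}|^2<\rho(X)$. By Lemma 3 and the previous step, for large $d$,

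$$\sum_i\tilde EF\ge\tfrac12c_1e^{\eta L/2}. \tag{16}$$

For an upper bound, fix $(i,x,u)$ satisfying (15). If $F=1$, then

$$L\ge\sum_{j\in S}\Delta_i(x;j,Y_j)>\rho_i(x)-\rho(x)=(-a_i(x))_+ .$$

Put $t=\lfloor(-a_i(x))_+\rfloor+1$. Then $1\le t\le L$ and $a_i(x)>-t$, and the sum exceeds $t-1$.

Maclaurin's inequality says that, for nonnegative numbers $z_j$, the average of $\prod_{j\in S}z_j$ is at most $(d^{-1}\sum_jz_j)^L$. By this and Markov's inequality, the conditional probability under $\tilde E$ that $F=1$ is at most $e^{-\beta(t-1)}e^{\eta L/4}$. Integrate with respect to $\mu_u$, and use (11) and (15). The result is at most

$$e^{\eta L/4}\sum_{t=1}^Lm_{i,u}(t)e^{-\beta(t-1)}\le2Le^be^{\eta L/4}m_{i,u}(0).$$

The average of $m_{i,U}(0)$ is $s_i$. Hence $\sum_i\tilde EF\le2Le^be^{\eta L/4}$, which contradicts (13) and (16). □

**Lemma 6** *Let $\Gamma_i$ be the expected decrease of $D$ under the move that replaces a uniformly chosen coordinate $p_{ij}$ by $y\sim q_j$. Then*

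$$\sum_{A_i\text{ small}}\Gamma_i\ \ge\ \zeta\sum_{A_i\text{ small}}s_i-o(1).$$

**Proof** Since $\rho=\min_{l\ne i}\rho_l-(a_i)_+$, we have $\Gamma_i=E\,\Gamma_{i,U}$, where

$$\Gamma_{i,u}=\int\Psi(x,a_i(x))\,d\mu_u(x),\qquad \Psi(x,z)=E_{j,y}\big[(z+\Delta_i(x))_+-z_+\big].$$

In all cases $\Gamma_{i,u}\ge-m(0)$.

*Fast pairs.* Call $(i,u)$ *typical* if $E[\rho(X)\,|\,X\in A_i,U=u]\ge\varepsilon d/2$. Conditioning does not increase variance, so an example belongs to an atypical pair with probability at most $4/(\varepsilon^2d)$.

Let $(i,u)$ be fast and typical. Choose $t\in(0,t_0]$ with $m(t)=Km(0)$, and let $\nu=\mu_u(\cdot\,|\,a_i>-t)$. By (10), $\operatorname{Var}_\nu(\rho_i/d)\le4/d$. Since $\nu(A_i)=1/K$, it follows that

$$E_\nu\rho_i/d\ge\varepsilon/2-2\sqrt{K/d}.$$

For large $d$, (4) then gives $E_\nu E_{j,y}(\Delta_i-t_0)_+\ge c_0$. For $|\Delta|\le1$ we have

$$(z+\Delta)_+-z_+\ge1\{z>-t\}(\Delta-t_0)_+-2\cdot1\{z>0\}.$$

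Therefore

$$\Gamma_{i,u}\ge(Kc_0-2)m(0)=m(0). \tag{17}$$

*Slow pairs.* Let $\nu=\mu_u(\cdot\,|\,a_i>-1)$ and $\bar\Psi(z)=E_\nu\Psi(\cdot,z)$. The function $\Psi$ is $2/\sqrt d$-Lipschitz in $x$ and 1-Lipschitz in $z$. It vanishes for $z\le-1$, and does not depend on $z$ for $z\ge1$. Apply (10) at $\lceil d^{1/4}\rceil$ equally spaced values of $z$ in $[-1,1]$. This gives

$$E_\nu\sup_z|\Psi(\cdot,z)-\bar\Psi(z)|=O(d^{-1/4}).$$

Since $m(1)\le e^bm(0)$, we obtain

$$\Gamma_{i,u}\ge\int\bar\Psi(a_i(x))\,d\mu_u(x)-o(1)\,m(0).$$

Now use the identity $(z+\Delta)_+-z_+=\int_0^\Delta1\{z>-t\}\,dt$ and the first two lines of (11). They give

$$\int\bar\Psi(a_i)\,d\mu_u=E_{x'\sim\nu}E_{j,y}\int_0^{\Delta_i(x')}m(t)\,dt\ \ge\ m(0)\,E_\nu\Phi_i(\cdot,\beta).$$

The function $\Phi_i(\cdot,\beta)$ is $2e^b/\sqrt d$-Lipschitz, and $\nu(A_i)\ge e^{-b}$. By (10), conditioning $\nu$ on $A_i$ changes the mean of this function by $o(1)$. Hence

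$$\Gamma_{i,u}\ge\int_{A_i}\Phi_i(x,\beta)\,d\mu_u(x)-o(1)\,m(0). \tag{18}$$

Average (17) and (18) over $u$, and sum over the small cells. Apart from the $o(1)$ term, each example in a small cell contributes at least $\zeta$, unless it lies in $B$ or belongs to an atypical pair. In those cases it contributes at least $-1$. Both exceptions have probability $o(1)$, the first by Lemma 5. □

## C Global Optimality

**Theorem 1** *For every $0<\varepsilon<1$ and $\kappa\ge0$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, let $\mu$ be $\kappa$-regular on $[0,1]^d$, and let $N\ge1$. Every state with $D>D^*(N)+\varepsilon d$ admits a step of width one that lowers $D$ by at least $c/N$. Consequently, from any state, at most $Nd/c$ such steps lead to a state with $D\le D^*(N)+\varepsilon d$.*

**Proof 1** Take $M=N$. By Lemma 1 we may assume (3).

Suppose that two prototypes coincide. Then the lowest selection rate is zero, and removing a prototype with this rate costs nothing. For large $d$ some cell has $\mu(A_i\cap T)\ge1/(2N)$, and (5) gives a gain of $c_0/(2N)$.

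Suppose now that the prototypes are distinct. If the small cells have total measure at least $1/2$, Lemma 6 shows that their $\Gamma_i$ sum to at least $\zeta/4$ for large $d$. Some move then lowers $D$ by at least $\zeta/(4N)$.

Otherwise the remaining cells have total measure more than $1/2$, and there are at most $Ne^{-\eta d}$ of them. For large $d$ one of them satisfies $\mu(A_i\cap T)\ge e^{\eta d}/(4N)$. By (5), some copy of $p_i$ gains at least $c_0e^{\eta d}/(4N)$. Removing a prototype with the lowest selection rate costs at most $d/N$. The net decrease is at least $1/N$ for large $d$. □

**Theorem 2** *For every $0<\varepsilon<1$, $\kappa\ge0$ and $\alpha>0$ there is $d_0$ with the following property. Let $d\ge d_0$ and let $\mu$ be $\kappa$-regular on $[0,1]^d$. Consider a state of distinct prototypes that no move improves. If $M$ is a positive integer such that the cells with $s_i\le2/M$ have total measure at least $\alpha$, then*

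$$D\le D^*(M)+\varepsilon d .$$

*In particular, if $s_i\ge1/(\gamma N)$ for all $i$, this holds with $M=N$ and $\alpha=1/(2\gamma)$.*

**Proof 2** Suppose that the inequality fails. If $M<e^{\varepsilon d}$, Lemma 1 gives an improving move. Otherwise (3) holds. For large $d$ we then have $N\ge2$, and every cell with $s_i\le2/M$ is small. By Lemma 6, the $\Gamma_i$ of the small cells sum to at least $\zeta\alpha-o(1)>0$. So again some move improves the state.

For the last statement, at least $N/2$ prototypes have $s_i\le2/N$, and their cells have total measure at least $1/(2\gamma)$. □

**Theorem 3** *For every $0<\varepsilon<1$ and $\omega>0$ there are $L^*$ and $d_0$ with the following property. Let $d\ge d_0$, and let $\mu$ be a mixture of arbitrary product distributions on $[0,1]^d$, with weights at least $\omega$. If $N\ge e^{\varepsilon d}$, then every state with $D>D^*(N)+\varepsilon d$ admits a step of width $L^*$ that lowers $D$ by at least $1/N$.*

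**Proof 3** First let $\mu$ be a single product distribution satisfying (3) with $M=N$, and let $K'\ge1$ be given. We show that, for large $d$, some copy of a prototype has gain at least $K'/N$, and that the number of changed coordinates is bounded in terms of $\varepsilon$ and $K'$.

Use constant labels and $B_i=A_i\cap T$. If some $B_i$ is not small, the claim follows from (5). Otherwise put

$$J=\lceil12/\varepsilon\rceil,\qquad \Lambda=J\log G+1,\qquad \alpha=1/2 .$$

Fix $L\ge L_0$ with $c_1e^{\eta L/2}\ge K'$ and $e^L\ge K'$.

If (6) holds, apply Lemma 3 with $F=(\rho(X)-|X-p_i^{S,Y}|^2)_+$. By (7) and (8), the expected gains of the $N$ random copies $p_i^{S,Y}$ sum to at least $K'$.

If (6) fails, there is a set $S$ for which the sets $\{\pi_i>0\}$ have measures summing to more than $e^{\Lambda L}$. A point $x$ of the $i$th set differs from a point of $A_i\cap T$ in at most $L$ coordinates. Hence, for large $d$,

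$$\rho_i(x)-\rho(x)\le2L,\qquad \rho_i(x)\ge\varepsilon d/3 .$$

Replace $JL$ random coordinates of $p_i$ by independent uniform grid points. With probability $G^{-JL}$, each of these is the grid point nearest to the corresponding coordinate of $x$. So the expected gain at $x$ is at least

$$G^{-JL}\big(JL(\varepsilon/3-\varepsilon/64)-2L\big)\ge G^{-JL}.$$

The expected gains of the $N$ copies therefore sum to at least $e^{\Lambda L}G^{-JL}=e^L\ge K'$. In both cases the claim holds with width $JL$.

Now let $\mu=\sum_kw_k\mu_k$ be a mixture, and write $D_k$ and $D_k^*$ for the errors under $\mu_k$. We have $D=\sum_kw_kD_k$ and $D^*(N)\ge\sum_kw_kD_k^*(N)$. So some component satisfies $D_k>D_k^*(N)+\varepsilon d$. Apply the claim to that component. Gains under the other components are nonnegative, so the gain under $\mu$ is at least $\omega K'/N$.

Let $p_i$ have the lowest selection rate, so that $s_i\le1/N$. For large $d$, every component satisfies $\mu_k(a_i>0)\le1/(\omega N)\le e^{-\varepsilon d/2}$. Apply Lemma 4 to each component and sum with the weights $w_k$. This shows that removing $p_i$ costs at most $C/N$, where $C=2/(1-e^{-\varepsilon/2})$. Taking $K'=(C+1)/\omega$ completes the proof. □
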